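# Sharp Oracle Complexity for Every Coordinate-Wise Noise Class via Optimal Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of non-convex stochastic optimization has so far been worked out one noise assumption at a time. We give one formula for all assumptions on the coordinates of the noise. Let the law of each coordinate vary, with the state and the history, over an arbitrary convex class. Let $h(s)$ be the smallest squared Hellinger distance between a member of the class shifted by $s$ and a member shifted by $-s$. In high dimension $d$, reaching an $\epsilon$-stationary point takes on the order of $L\Delta\epsilon^{-2}/h(\epsilon/\sqrt d)$ queries. The upper bound is attained by a nonlinear SGD method, the lower bound holds for all randomized methods, and at constant confidence no logarithm is lost. For a completely arbitrary class, the formula holds once the class is enlarged by a small symmetric perturbation, and some enlargement is necessary. For classes of smooth densities we show, with no enlargement, that the light-tailed rate $\epsilon^{-4}$ is attainable if and only if one nonlinearity removes the bias of every law in the class while retaining the signal. The formula also gives new rates. Symmetric noise costs $\epsilon^{-4}$, and so does unbiased noise of bounded variance, but an oracle that may use either costs $\Theta(\epsilon^{-6})$.

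## 1 Introduction

We consider the problem of finding a point with $\|\nabla F(x)\|\le\epsilon$, where $F:\mathbb R^d\to\mathbb R$ is smooth and non-convex, and a query at $x$ returns $\nabla F(x)+z$. When the noise $z$ is heavy-tailed, the usual remedy is to apply a nonlinearity such as clipping, sign or normalization. The resulting cost depends strongly on what is assumed about $z$. Unbiased noise with a bounded $p$-th moment costs $\epsilon^{-(3p-2)/(p-1)}$ queries. In contrast, Armacki, Bajović, Jakovetić and Kar [1] obtain $\widetilde O(\epsilon^{-4})$ for state-dependent symmetric noise with no moments. Given one noiseless gradient, they obtain the same rate for skewed IID noise.

These results raise three questions. Which property of a noise model sets its price? Which state-dependent models admit the light-tailed rate? Are nonlinearities always enough, or do some models call for a different kind of method? We answer these questions for models specified through the laws of the noise coordinates.

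**Table 1.** Dependence on $\epsilon$ of the oracle complexity. Logarithms are omitted in earlier results. The conditions for the last two rows are in Section 3.

| Noise | Complexity | Upper bound | Lower bound |
|---|---|---|---|
| unbiased, bounded variance | $\epsilon^{-4}$ | [2] | [3] |
| unbiased, bounded $p$-th moment | $\epsilon^{-\frac{3p-2}{p-1}}$ | [4–6] | [4] |
| symmetric | $\epsilon^{-4}$ | [1] | asked for in [1] |
| **any coordinate-wise class** | $\epsilon^{-2}/h(\epsilon/\sqrt d)$ | Theorem 1 | Theorem 2 |
| **symmetric or unbiased with bounded $p$-th moment** | $\epsilon^{-\frac{4p-2}{p-1}}$ | Corollary 2 | Corollary 2 |

**Literature review.** The idea of fitting a nonlinearity to a class of noise laws goes back to Huber [7] and to Polyak and Tsypkin [8], whose results are asymptotic. Black-box nonlinearities under symmetric noise are analyzed in [9, 1], and nearly symmetric noise is treated for convex costs in [10]. The closest work is [1], from which we take the nonlinear framework and the single noiseless gradient. Gradient tracking under state-independent noise appears in [11], and clipping around a running estimate appears in [12].

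The non-convex lower bounds in [3, 4, 13] pair the chain of Carmon et al. [14] with noise designed for that chain. They do not apply to a prescribed noise class. Peng, Tang and Jia [15] hide dense sign vectors behind flat gates to prove finite-sum lower bounds, and our construction also uses these ingredients.

On the statistical side, we use the testing theory for convex hypotheses of Le Cam and Birgé [16]. Donoho and Liu [17] showed that a Hellinger modulus governs the estimation of one linear functional over a convex model, using bisection with tests. Versions based on convex duality are in [18, 19]. Unbiased estimating functions in convex models are classical as well [20]. To our knowledge, no such general characterization was known for non-convex optimization.

**Contributions.**

1. We bound the complexity of every coordinate-wise class from above and below by its Hellinger modulus (Theorems 1 and 2, Corollary 1).
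2. For classes of smooth densities we remove the enlargement of the class, for all rates better than $\epsilon^{-6}$ (Theorem 3). We then show that a local form of the key inequality of [1] is necessary and sufficient for any method to attain $\epsilon^{-4}$ (Theorem 4).
3. We compute the modulus in examples. In particular, the guarantees under symmetry and under moment bounds cannot be merged without a polynomial loss (Corollary 2).

**Technical challenges and novelty.** The shifts of a convex class need not form a convex model. A test between two shifts may therefore say nothing about the other shifts, and [17–19] do not apply directly. We resolve this with a reflection argument, which turns one two-point test into a nonlinearity with the correct drift on a whole interval. For the lower bound, we cannot choose the noise and it acts on all $d$ coordinates. We build a cost that forces any method to extract $\Omega(d)$ bits through this noise for each of $\Omega(L\Delta/\epsilon^2)$ steps.

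**Paper organization.** Section 2 describes the method, Section 3 states the results, Section 4 discusses them and Section 5 concludes. Full proofs are in the Appendix.

**Notation.** We write $\tau_vP$ for the law of $v+z$ with $z\sim P$, $U_r$ for the uniform law on $[-r,r]$, and $D_a$ for the point mass at $a$. A law and its density share a symbol. The squared Hellinger distance is $H^2(A,B)=\frac12\int(\sqrt{dA}-\sqrt{dB})^2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 Proposed Method

The method, which we call N-RGE, is an instance of the scheme $x^{t+1}=x^t-\alpha\Psi(g^t)$ of [1]. Here $\Psi$ is normalization and $g^t$ is a *Recentred Gradient Estimator*. The estimator applies scalar nonlinearities $\psi_j$ to the difference between the oracle's answer and the current estimate, at decreasing scales $s_J>\dots>s_0$.

> **Algorithm 1 (N-RGE).** Set $g\leftarrow\nabla F(x^1)$. For $t=1,\dots,K$:
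>
> 1. For $j=J,\dots,0$, query $x^t$ a total of $n_j$ times to get $y_1,\dots,y_{n_j}$, and update coordinate-wise
> $$g\leftarrow g+s_j\,\mathrm{sign}\Big(\sum_{b=1}^{n_j}\psi_j(y_b-g)\Big).$$
> 2. Set $g^t\leftarrow g$ and $x^{t+1}\leftarrow x^t-\alpha g^t/\|g^t\|$.

We use the conventions $\mathrm{sign}(0)=1$ and $0/0=0$. The noise class enters only through the $\psi_j$ and the $n_j$.

## 3 Main Results

### 3.1 Preliminaries

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz and $F(x^1)-\inf F\le\Delta$. The method is given $\nabla F(x^1)$.

A *noise class* is a non-empty convex set $\mathcal P$ of laws on $\mathbb R$. It is known to the method.

**Assumption 2.** Conditionally on the past and on the current query, each coordinate of the noise has a law in $\mathcal P$.

**Remark 1.** No moments, symmetry, densities or independence are assumed. Convexity is natural, since an oracle can use a private coin to choose between two admissible laws.

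Let $N_\delta(\mathcal P)$ be the least $n$ with the following property: some randomized method making $n$ queries includes an $\epsilon$-stationary point among them with probability at least $1-\delta$, whenever Assumptions 1 and 2 hold. Throughout, $\delta\in(0,1/2]$ and
$$T=\frac{L\Delta}{\epsilon^2},\qquad \underline s=\frac{\epsilon}{12\sqrt d},\qquad \bar s=\frac{230\,\epsilon}{\sqrt d},\qquad \nu=e^{-d/(1024T)}.$$
As in [3, 14], we work in high dimension. The next assumption is in force in all statements.

**Assumption 3.** For a sufficiently large absolute constant $C$, we have $T\ge C$ and $d\ge CT\log T$.

### 3.2 Analysis Setup

For $\rho\ge0$, let $\mathcal P^\rho$ be the convex hull of the laws $P*\mu$, where $P\in\mathcal P$ and $\mu$ is symmetric on $[-\rho,\rho]$. Note that $(\mathcal P^\rho)^{\rho'}\subseteq\mathcal P^{\rho+\rho'}$. Define the *modulus*
$$h_\rho(s)=\inf_{A,B\in\mathcal P^\rho}H^2(\tau_sA,\tau_{-s}B),\qquad h=h_0 .$$
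The first lemma shows that a large modulus yields a good nonlinearity.

**Lemma 1.** Let $s>0$ and $\gamma=h_{4s}(s)$. There is a bounded Lipschitz function $\psi$ such that, for all $P\in\mathcal P$ and $v\in[s,3s]$,
$$\mathbb E_P\,e^{-\psi(v+z)/2}\le e^{-\gamma/4},\qquad \mathbb E_P\,e^{\psi(-v+z)/2}\le e^{-\gamma/4}.$$

The second shows that a small modulus lets the oracle hide a whole interval of shifts.

**Lemma 2.** Let $A,B\in\mathcal P$ and $\eta=H^2(\tau_sA,\tau_{-s}B)$. For $|v|\le s$, set
$$P_v=\frac{s+v}{2s}\,A*U_{s+v}+\frac{s-v}{2s}\,B*U_{s-v}\in\mathcal P^{2s}.$$
There is a law $Q$ with $\tau_vP_v\le2Q$ and $\chi^2(\tau_vP_v\|Q)\le2\eta$ for all $|v|\le s$. Moreover, for every $\rho\ge0$,
$$h_{\rho+2s}(v)\le\frac vs\,h_\rho(s),\qquad 0<v\le s.\tag{1}$$

The third shows that hidden shifts must be paid for at every descent step.

**Lemma 3.** Suppose that a class $\mathcal P$ contains a measurable family $(P_v)_{|v|\le\bar s}$ with $\mathrm{KL}(\tau_vP_v\|Q)\le\gamma$, for one law $Q$ and some $\gamma\ge\nu$. Then $N_\delta(\mathcal P)\ge cT/\gamma$. The hard noise has independent coordinates, and its law depends only on the query point.

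### 3.3 Guarantees for Arbitrary Classes

Let $s_j=(3/2)^j\underline s$, and let $J$ be the largest index with $s_J\le\epsilon/6$.

**Theorem 1.** For every noise class $\mathcal P$,
$$N_\delta(\mathcal P)\le CT\log(1/\delta)\sum_{j=0}^J\frac{j+1}{h_{4s_j}(s_j)}\le\frac{C'T\log(1/\delta)}{h_\epsilon(\underline s)}.\tag{2}$$
Within this budget, N-RGE achieves $\frac1K\sum_{t\le K}\|\nabla F(x^t)\|\le\epsilon$ with probability at least $1-\delta$.

**Theorem 2.** For every noise class $\mathcal P$,
$$N_\delta(\mathcal P^{2\bar s})\ge\frac{cT}{h(\bar s)+\nu}.$$

The perturbation in Theorem 2 has Euclidean norm $O(\epsilon)$. Applying Theorem 1 to $\mathcal P^\rho$ and Theorem 2 to $\mathcal P^{\rho/2}$ gives the general formula.

**Corollary 1.** For every noise class $\mathcal P$ and every $\rho\ge\epsilon$,
$$\frac{c\,L\Delta}{\epsilon^2\,\big(h_{\rho/2}(\bar s)+\nu\big)}\;\le\;N_\delta(\mathcal P^\rho)\;\le\;\frac{C\,L\Delta\log(1/\delta)}{\epsilon^2\,h_{2\rho}(\underline s)}.$$

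At constant confidence, the two sides differ only by absolute constants, inside and outside the modulus, and by the exponentially small term $\nu$.

**Remark 2.** Theorem 2 is false without the perturbation. The class of all laws on the lattice $2\bar s\mathbb Z$ has $h(\bar s)=0$. However, each answer reveals the gradient modulo $2\bar s$. Normalized steps of length $\bar s/(2L)$ therefore track the gradient exactly, and $O(T\sqrt d)$ queries suffice.

**Remark 3.** The proof of Theorem 1 works in every dimension if $\log(1/\delta)$ is replaced by $\log(T/\delta)$. The noiseless gradient is used only to start within $3s_J$ of $\nabla F(x^1)$ in each coordinate.

### 3.4 Guarantees for Smooth Classes

Call $\mathcal P$ *$M$-smooth* if each of its laws has a positive $C^2$ density with $|P'|\le MP$ and $|P''|\le M^2P$. This allows Cauchy and Student laws, as well as arbitrary skewness. Any class becomes $M$-smooth after adding independent logistic noise of scale $1/M$.

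**Theorem 3.** If $\mathcal P$ is $M$-smooth and $M\epsilon\le1$, then
$$N_\delta(\mathcal P)\ge\frac{cT}{h(\bar s)+(M\bar s)^4+\nu}.\tag{3}$$
If in addition $h(s)\ge(10Ms)^4$ for all $0<s\le\epsilon$, then
$$\frac{cT}{h(\bar s)+\nu}\le N_\delta(\mathcal P)\le\frac{CT\log(1/\delta)}{h(\underline s)}.$$

Following [1], let $\Phi_P(v)=\mathbb E_P\psi(v+z)$ be the denoised version of a nonlinearity $\psi$. Call $\psi$ *unbiased* if $\psi\in L^2(P)$ and $\Phi_P(0)=0$ for every $P\in\mathcal P$. Set
$$\mathcal I=\sup_{\psi\ \mathrm{unbiased}}\ \inf_{P\in\mathcal P}\big\{2\Phi_P'(0)-\mathbb E_P\psi^2\big\}\ \ge0 .$$

**Theorem 4.** Let $\mathcal P$ be $M$-smooth. Fix $L,\Delta,\delta$, and let $\epsilon\to0$ with $d\ge\epsilon^{-3}$. The following are equivalent.

1. $N_\delta(\mathcal P)=O(d\epsilon^{-4})$.
2. There are $\gamma,v_0>0$ and a function $\psi$ with $\sup_P\mathbb E_P\psi^2<\infty$, such that $v\Phi_P(v)\ge\gamma v^2$ for all $P\in\mathcal P$ and $|v|\le v_0$.
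3. $\mathcal I>0$.

When these hold, for all small $\epsilon$,
$$\frac{c\,L\Delta d}{\mathcal I\epsilon^4}\le N_\delta(\mathcal P)\le\frac{C\,L\Delta d\log(1/\delta)}{\mathcal I\epsilon^4}.$$

Here $d\epsilon^{-4}$ is the rate of SGD under unit variance per coordinate. Condition 2 is the local form of the inequality in [1, Lemmas 1 and 2], where it is derived from symmetry.

### 3.5 Guarantees for Symmetric and Unbiased Noise

Fix $p\in(1,2]$ and let $q=p/(p-1)$. Consider the following classes.

| Class | Laws | Exponent $a$ |
|---|---|---|
| $\mathcal S(\sigma)$ | symmetric, with mass at least $3/4$ on $[-\sigma,\sigma]$ | $2$ |
| $\mathcal M(\sigma)$ | mean zero, with $p$-th absolute moment at most $\sigma^p$ | $q$ |
| $\mathcal E(\sigma)$ ("either") | convex hull of $\mathcal S(\sigma)\cup\mathcal M(\sigma)$ | $2q$ |
| $\mathcal B(\sigma)$ ("both") | convex hull of the laws $A*B$, $A\in\mathcal S(\sigma)$, $B\in\mathcal M(\sigma)$ | $2q$ |

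**Corollary 2.** Let $\Sigma=\sigma\sqrt d$, and suppose that $\Sigma\ge C\epsilon\log d$ and $d\ge CT\log(T\Sigma/\epsilon)$. Each class above satisfies
$$N_{1/2}=\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac\Sigma\epsilon\Big)^a\Big).$$
The constants here depend only on $p$.

No enlargement appears in this statement. For $\mathcal S$, the hard noise has a symmetric density that is uniformly positive near the origin. This gives, in high dimension, the lower bound asked for in [1].

## 4 Insights and Discussion

**Proof sketch of Theorem 1.** Duality gives a test whose mean is positive on average over short intervals of shifts centred at $s$, and negative on average over those centred at $-s$. For $v\ge s$, the window $[v-2s,v+2s]$ is an interval centred at $s$ with an interval centred at $-s$ removed. Both facts therefore make the average over this window positive. Averaging the test over such windows gives the nonlinearity of Lemma 1. N-RGE then runs a bisection in each coordinate, and (1) bounds its cost by a geometric series.

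**Proof sketch of Theorem 2.** A stationary point of the hard cost must contain $\Theta(T)$ short secret keys. A key is revealed only after the method matches a password of $\Theta(d)$ signs. All passwords share one block of coordinates, so the dimension is not multiplied by $T$. The only term carrying information about unmatched passwords has gradient entries of size at most $\bar s$, which the noise hides by Lemma 2. The method thus needs $\Omega(Td)$ bits and receives $O(d\,h(\bar s))$ per query.

**Discussion and comparison with the state of the art.** The matching bounds in [2–6, 13] concern particular moment assumptions. Corollary 1 reduces any coordinate-wise assumption to a one-dimensional testing problem. Corollary 2 shows that the outcome cannot be read off from earlier rates: for $p=2$, the classes $\mathcal S$ and $\mathcal M$ both cost $\epsilon^{-4}$, while $\mathcal E$ costs $\epsilon^{-6}$. The reason is that symmetric outliers mask the rare large values that carry the mean of the unbiased component.

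The results have limits. They cover assumptions on coordinate laws, rather than arbitrary joint laws. The lower bounds need high dimension and state-dependent noise, so they do not settle the IID model of [1]. Finally, we count only oracle calls. The nonlinearities solve an infinite-dimensional convex problem, and we make no claim about the cost of computing them for a general class.

## 5 Conclusion

A single Hellinger modulus determines the complexity of non-convex optimization under coordinate-wise state-dependent noise, and a nonlinear SGD method attains it. For smooth classes, the light-tailed rate holds exactly when there is an unbiased nonlinearity with uniformly positive slope and uniformly bounded variance. Extending the formula to joint noise classes and to fixed dimension remains open.

# Appendix

## A Introduction

Appendix B proves Lemmas 1 and 2, and Appendix C proves Lemma 3. Appendix D proves the theorems. Appendix E computes the moduli behind Corollary 2.

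## B On Lemmas 1 and 2

For $\varphi\in L^2(A+B)$, let
$$\Gamma(\varphi;A,B)=\mathbb E_A[\varphi-\varphi^2/2]-\mathbb E_B[\varphi+\varphi^2/2].$$
The pointwise maximizer is $\varphi=(dA-dB)/(dA+dB)\in[-1,1]$, which gives
$$\max_\varphi\Gamma(\varphi;A,B)=\frac12\int\frac{(dA-dB)^2}{dA+dB}=\chi^2\Big(A\,\Big\|\,\frac{A+B}2\Big)\in\big[H^2(A,B),\,2H^2(A,B)\big].\tag{4}$$
The next lemma is a version of the Le Cam–Birgé test.

**Lemma 4.** Let $\mathcal A_+,\mathcal A_-$ be convex sets of densities on $\mathbb R$, with $H^2(A,B)\ge\gamma$ for all $A\in\mathcal A_+$ and $B\in\mathcal A_-$. There are a Borel function $\varphi:\mathbb R\to[-1,1]$ and $\theta\in\mathbb R$ such that, for all such $A,B$,
$$\mathbb E_A[\varphi-\varphi^2/2]\ge\theta+\gamma/2,\qquad \mathbb E_B[\varphi+\varphi^2/2]\le\theta-\gamma/2 .$$

*Proof.* The unit ball of $L^\infty$ is convex and weak-* compact. On it, $\Gamma$ is concave and weak-* upper semicontinuous in $\varphi$, because $\int\varphi^2w=\sup_{g\in L^\infty}\int(2\varphi g-g^2)w$ for every integrable $w\ge0$. Also, $\Gamma$ is affine and $L^1$-continuous in $(A,B)$. Under these conditions, Sion's theorem [21] gives $\max_\varphi\inf_{A,B}\Gamma=\inf_{A,B}\max_\varphi\Gamma$, which is at least $\gamma$ by (4). Take a maximizer $\varphi$, and let $\theta$ be the midpoint of $\inf_A\mathbb E_A[\varphi-\varphi^2/2]$ and $\sup_B\mathbb E_B[\varphi+\varphi^2/2]$. ∎

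*Proof of Lemma 1.* Let $\mathcal U$ be the set of laws in $\mathcal P^{4s}$ that have a density. Apply Lemma 4 to $\mathcal A_\pm=\tau_{\pm s}\mathcal U$. Fix $P\in\mathcal P$ and put
$$m_\pm(t)=\mathbb E_P\big[(\varphi\pm\varphi^2/2)(t+z)\big]-\theta,$$
so that $m_-\le m_+$. Since $P*U_r\in\mathcal U$ for $0<r\le4s$,
$$\int_{s-r}^{s+r}m_-\ge\gamma r,\qquad\int_{-s-r}^{-s+r}m_+\le-\gamma r .$$
Let $v\in[s,3s]$. Use the first inequality with $r=v+s$ and the second with $r=v-s$ to get
$$\int_{v-2s}^{v+2s}m_-\ \ge\ \int_{-v}^{v+2s}m_--\int_{-v}^{v-2s}m_+\ \ge\ 2\gamma v\ \ge\ 2\gamma s .$$
Let $\bar\varphi=\varphi*U_{2s}$, which is Lipschitz and bounded by one. Jensen's inequality gives
$$\mathbb E_P\big[(\bar\varphi-\bar\varphi^2/2)(v+z)\big]\ge\theta+\gamma/2.$$
Since $e^{-y/2}\le1-y/2+y^2/4$ for $|y|\le1$,
$$\mathbb E_Pe^{-\bar\varphi(v+z)/2}\le1-\theta/2-\gamma/4\le e^{-\theta/2-\gamma/4}.$$
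This is the first claim for $\psi=\bar\varphi-\theta$. For the second, we similarly have
$$\int_{-v-2s}^{-v+2s}m_+\le\int_{-v-2s}^{v}m_+-\int_{-v+2s}^{v}m_-\le-2\gamma s,$$
and we conclude using $e^{y/2}\le1+y/2+y^2/4$. ∎

*Proof of Lemma 2.* Write $A_+=\tau_sA$ and $B_-=\tau_{-s}B$. By the definition of $P_v$,
$$\tau_vP_v=\frac1{4s}\int_{-2s}^{2v}\tau_tA_+\,dt+\frac1{4s}\int_{2v}^{2s}\tau_tB_-\,dt .\tag{5}$$
Let $Q=\frac12(A_++B_-)*U_{2s}$. Then $\tau_vP_v\le2Q$. Joint convexity of $\chi^2$ and (4) give $\chi^2(\tau_vP_v\|Q)\le2\eta$.

The integrands in (5) for $v$ and for $-v$ differ only when $|t|\le2|v|$. Joint convexity of $H^2$ therefore gives $H^2(\tau_vP_v,\tau_{-v}P_{-v})\le\eta|v|/s$. Applying this to the class $\mathcal P^\rho$ and taking the infimum over $A,B$ proves (1). ∎

## C On Lemma 3

### C.1 The hard cost

For $u\in\{\pm1\}^k$ and $w\in\mathbb R^k$, define the overlap
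$$o_u(w)=\frac1k\sum_{i=1}^ku_i\tanh(\sqrt k\,w_i).$$
It satisfies $|o_u|\le1$, $\|\nabla o_u\|_\infty\le k^{-1/2}$ and $\|\nabla^2o_u\|\le1$. We use the same definition in every dimension.

**Lemma 5.** If $a\ge5$ and $\|w-a\nabla o_u(w)\|\le1/4$, then $o_u(w)>1/2$.

*Proof.* With $\xi_i=\sqrt k\,u_iw_i$, the squared norm equals $\frac1k\sum_i(a\,\mathrm{sech}^2\xi_i-\xi_i)^2$. If $\xi_i\le1$, then $a\,\mathrm{sech}^2\xi_i-\xi_i\ge1$. This is clear for $\xi_i\le-1$, and follows from $5\,\mathrm{sech}^2(1)>2$ otherwise. Hence at most $k/16$ indices have $\xi_i\le1$, and $o_u(w)\ge\frac{15}{16}\tanh1-\frac1{16}>\frac12$. ∎

Let $m,\ell\ge1$, and let $k\ge m$ be a power of two. Let $W\in\mathbb R^{k\times m}$ consist of $m$ columns of a normalized Hadamard matrix. Thus $W^\top W=I$, and all entries of $W$ are $\pm k^{-1/2}$.

The cost depends on *passwords* $u_1,\dots,u_m\in\{\pm1\}^k$ and *keys* $u_1',\dots,u_m'\in\{\pm1\}^\ell$. We fix $u_1$ and draw all other signs independently and uniformly. By [22, Theorem 4.4.5], a $k\times m$ matrix of independent signs has norm at most $C(\sqrt k+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. Hence, for an absolute constant $C_1$, with probability at least $1/2$,
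$$\big\|[u_1,\dots,u_m]\big\|\le C_1\sqrt k .\tag{6}$$

The variable is $X=(r,w,x_1,\dots,x_m)\in\mathbb R^k\times\mathbb R^k\times(\mathbb R^\ell)^m$. Put
$$y=W^\top r,\qquad \pi_j=o_{u_j}(w),\qquad\kappa_j=o_{u'_j}(x_j).$$
Fix a $C^\infty$ function $G$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and has $G'>0$ in between. Let $S(t)=G(t/2+3/16)$. Then $S$ is non-decreasing, vanishes for $t\le\frac18$, and has $S'\ge c$ on $[\frac14,\frac12]$. Define
$$\beta_j=1-G(\kappa_j),\qquad R_j=G(\beta_j)\Big[1-G\Big(8\sum_{l<j}\beta_l^2\Big)\Big].$$
The vector $R$ is a smooth indicator of the first missing key.

We also use the standard smoothed maximum
$$\mathrm{smax}(a)=\max_\lambda\big\{\langle\lambda,a\rangle-\|\lambda\|^2/8\big\},$$
where $\lambda$ ranges over the probability simplex. Its gradient is the projection of $4a$ onto the simplex. This gradient is $4$-Lipschitz, and it equals the basis vector $e_j$ whenever $a_j\ge a_l+\frac14$ for all $l\ne j$.

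The hard cost is $f=f_0-f_1$, where $f_1=20\,\mathrm{smax}(y+\pi/4)$ and
$$f_0=\frac{\|w\|^2}2+\sum_j\frac{\|x_j\|^2}2+\Lambda_1\sqrt{1+\|y-R\|^2}-\Lambda_2\sum_jS(\kappa_j)-5\sum_jG(y_j)G(\pi_j)(1+\kappa_j).$$
We call the terms of the last sum *release terms*. The initial point is $X^1=(We_1,0,\dots,0)$.

**Lemma 6.** There are absolute constants $\Lambda_1,\Lambda_2,L_0$ such that (a) and (b) hold under (6), while (c) and (d) always hold.

(a) The gradient of $f$ is $L_0$-Lipschitz, and $f(X^1)-\inf f\le L_0m$.

(b) If $\|\nabla f(X)\|\le1/4$, then $\kappa_j>1/2$ for all $j$.

(c) The function $f_1$ does not depend on the keys, and $\|\nabla f_1\|_\infty\le20/\sqrt k$. The vector $\nabla f(X^1)$ does not depend on any random sign.

(d) If $\pi_j\le1/4$, deleting the $j$-th release term does not change $\nabla f_0(X)$. If also $\kappa_j\le1/8$, then replacing $\kappa_j$ by the constant $0$ does not change $\nabla f_0(X)$.

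*Proof.* Part (d) holds because $G$ and $S$ vanish together with their derivatives on the stated ranges.

For (c), let $\lambda=\nabla\mathrm{smax}(y+\pi/4)$. Then $\nabla_rf_1=20W\lambda$ and $\nabla_wf_1=5\sum_j\lambda_j\nabla\pi_j$, so the bound follows from $\|\lambda\|_1=1$. At $X^1$ we have $\lambda=e_1$ and $\pi=\kappa=0$. The last claim follows from (d), since $u_1$ is fixed.

Now assume (6). Then $\|\pi\|\le C_1$, and the Jacobian of $\pi$ has norm at most $C_1$. In particular, at most $16C_1^2$ indices have $\pi_j>1/4$.

We first bound the derivatives of $R$. If $R_j\neq0$, then $\beta_j>1/4$, which forces $R_l=0$ for all $l>j$. So at most one $R_j$ is non-zero at any point. Where $R_j=0$, all its derivatives vanish. Where $R_j\ne0$, we have $\sum_{l<j}\beta_l^2<1/16$, so the gradient and Hessian of $R_j$ in $\kappa$ have norm at most $C$.

We now fix the constants. The $y$-gradient of the release terms and of $f_1$ together has norm at most an absolute constant $C_2$. Set $\Lambda_1=20(C_2+1)$. The derivative of $\Lambda_1\sqrt{1+\|y-R\|^2}$ in $\kappa_j$ is bounded by an absolute constant $C_3$, and it vanishes unless $\kappa_j\in(\frac14,\frac12)$. Choose $\Lambda_2$ so that $\Lambda_2S'\ge C_3+5$ on $[\frac14,\frac12]$.

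(a) Write the non-quadratic part of $f$ as $\phi(y,\pi,\kappa)$. The gradient of $\phi$ is $C$-Lipschitz for $\kappa\in[-1,1]^m$. Indeed, the two sums are separable in $j$, and the other two terms are covered by the bounds on $R$ and $\mathrm{smax}$. The map $X\mapsto(y,\pi,\kappa)$ has a bounded Jacobian. By the chain rule, it remains to bound
$$\sum_j\partial_{\pi_j}\phi\,\nabla^2\pi_j\qquad\text{and}\qquad\sum_j\partial_{\kappa_j}\phi\,\nabla^2\kappa_j.$$
The first has norm at most $\|\nabla_\pi\phi\|_1\le C$, because $\|\lambda\|_1=1$ and at most $16C_1^2$ release terms are active. The second is block diagonal, with norm at most $\|\nabla_\kappa\phi\|_\infty\le C$.

For the gap, use $f_1\le20\|y\|+5$, $\|R\|\le1$ and $\Lambda_1\ge20$. These give $f\ge-\Lambda_1-5-(\Lambda_2+10)m$, while $f(X^1)\le\Lambda_1$.

(b) We have $\nabla_{x_j}f=x_j-a_j\nabla\kappa_j$, where
$$a_j=\Lambda_2S'(\kappa_j)+5G(y_j)G(\pi_j)-\Lambda_1\partial_{\kappa_j}\sqrt{1+\|y-R\|^2}.$$
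If $\kappa_j\in[\frac14,\frac12]$, then $a_j\ge5$, which contradicts Lemma 5. So no $\kappa_j$ lies in this interval.

Suppose that $j$ is the first index with $\kappa_j<1/4$. Then $R=e_j$. Since $\|\nabla_rf\|=\|\nabla_y\phi\|$,
$$\frac{\Lambda_1\|y-e_j\|}{\sqrt{1+\|y-e_j\|^2}}\le C_2+\frac14,$$
so $\|y-e_j\|\le1/10$. It follows that $\lambda=e_j$, $G(y_j)=1$ and $G(y_l)=0$ for $l\ne j$. Therefore
$$\nabla_wf=w-\big[5+5G'(\pi_j)(1+\kappa_j)\big]\nabla\pi_j,$$
and Lemma 5 gives $\pi_j>1/2$. But then $a_j\ge5$, and Lemma 5 gives $\kappa_j>1/2$, a contradiction. ∎

### C.2 Proof of Lemma 3

**Parameters.** Let $k$ be the power of two in $(d/8,d/4]$, and set
$$m=\lfloor T/(16L_0^2)\rfloor,\qquad n=\lfloor2^{-15}m/\gamma\rfloor,\qquad\ell=\lceil128\log(10nm)\rceil .$$
It suffices to show that $N_{1/2}(\mathcal P)>n$, and we may assume $n\ge1$. Since $\gamma\ge\nu$, we have $\log n\le\log T+d/(1024T)$. Assumption 3 then gives $2\le m\le k$, $m\ell\le d/2$ and $\log n\le k/64$. So $X$ fits in $\mathbb R^d$, and we let the cost ignore any remaining coordinates.

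With $\zeta=4L_0\epsilon/L$, put $F(X)=4\epsilon\zeta f(X/\zeta)$, and define $F_0,F_1$ in the same way. Below, overlaps are evaluated at $X/\zeta$. Under (6), the cost $F$ satisfies Assumption 1 at the initial point $\zeta X^1$, and every $\epsilon$-stationary point has all $\kappa_j>1/2$. In all cases $\|\nabla F_1\|_\infty\le80\epsilon/\sqrt k\le\bar s$, and the initial gradient carries no information.

**The oracle.** At a query $X$, set $v_i=-\partial_iF_1(X)$ and draw $z_i\sim P_{v_i}$ independently. The $i$-th coordinate of the answer is then $\partial_iF_0(X)$ plus a sample from $\tau_{v_i}P_{v_i}$.

Fix a method that makes $n$ queries. Let $\mathbb P$ be the joint law of the signs, the method's random seed and the answers. Let $E$ be the event that, for every $j\ge2$, some query has $\pi_j>1/4$.

**Keys cannot be guessed.** Let $E_j'$ be the event that all queries have $\pi_j\le1/4$ and some query has $\kappa_j>1/8$. Consider a second run with the same randomness, in which $\kappa_j$ is replaced by $0$ in the cost. By Lemma 6(c,d), on $E'_j$ the two runs make the same queries, up to and including the first one with $\kappa_j>1/8$. The queries of the second run are independent of $u_j'$. Hoeffding's inequality gives $\mathbb P(E'_j)\le ne^{-\ell/128}$, so $\mathbb P(\bigcup_jE_j')\le1/10$.

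**Passwords cannot all be learned.** Let $\mathbb Q$ be the joint law when each answer is instead $\nabla F_0(X)$ plus a fresh sample from $Q^{\otimes d}$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le nd\gamma$.

To bound $\mathbb Q(E)$, fix times $t_2,\dots,t_m\in\{1,\dots,n\}$. Consider the event that, for each $j\ge2$, query $t_j$ is the first with $\pi_j>1/4$. Define a second run whose answer at time $t$ omits the release terms with $t_j>t$. By Lemma 6(d), the two runs agree on this event.

The password $u_j$ enters $F_0$ only through its release term. So in the second run, query $t$ depends on the random passwords only through those with $t_j<t$. Reveal the passwords in order of $t_j$, and apply Hoeffding's inequality to each. The event has probability at most $e^{-k(m-1)/32}$. A union bound over the times gives
$$\mathbb Q(E)\le\big(ne^{-k/32}\big)^{m-1}\le e^{-dm/1024}.$$
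The data-processing inequality gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Hence
$$\mathbb P(E)\le\frac{1024\,(nd\gamma+\log2)}{dm}\le\frac1{10}.$$

**Conclusion.** If (6) holds and some query is $\epsilon$-stationary, then $E$ or one of the $E_j'$ occurs. This has probability at most $1/5$, while (6) has probability at least $1/2$. So for some signs satisfying (6), the method succeeds with probability at most $2/5$. ∎

## D Missing Proofs

### D.1 Proofs for arbitrary classes

*Proof of Theorem 1.* Let $\gamma_j=h_{4s_j}(s_j)$. By (1) and $6s_j\le\epsilon$, we have $\gamma_j\ge(3/2)^jh_\epsilon(\underline s)$. This proves the second inequality in (2). For the first, we may assume that every $\gamma_j$ is positive.

Note that $J\ge1$ and $\epsilon/9<s_J\le\epsilon/6$. Take $\psi_j$ from Lemma 1 at scale $s_j$, and set
$$\alpha=\frac{s_J}{3L},\qquad K=\Big\lceil\frac{3\Delta}{\alpha\epsilon}\Big\rceil,\qquad n_j=\Big\lceil\frac{4\log(1/\delta_j)}{\gamma_j}\Big\rceil .$$
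Here $\delta_j=9^{-j}\delta/20$ for $j\le J-2$, and $\delta_{J-1}=\delta_J=\delta/(4dK)$. We have $K\le CT$. Since $T\le d$, we also have $\log(4dK)\le CJ$. Thus $\log(1/\delta_j)\le C(j+1)\log(1/\delta)$ for every $j$, and the number of queries $K\sum_jn_j$ obeys (2).

Fix an iteration $t$, a level $j$ and a coordinate $i$. Let $v=\partial_iF(x^t)-g_i$ be the error before the update. Call the update a *mistake* if $s_j\le|v|\le3s_j$ and the computed sign differs from that of $v$. By Lemma 1, successive conditioning and Markov's inequality, a mistake has probability at most $e^{-n_j\gamma_j/4}\le\delta_j$.

If $|v|\le3s_j$ and there is no mistake, the new error is at most $2s_j=3s_{j-1}$. Now suppose that a coordinate starts an iteration with error at most $3s_J$. With no mistakes, it ends with error at most $2s_0$. If its first mistake is at level $j$, it ends with error at most $3s_j+\sum_{l\le j}s_l\le6s_j$.

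With probability at least $1-\delta/2$, no mistake ever occurs at levels $J$ and $J-1$. On this event, induction shows that every iteration ends with errors at most $\frac83s_J$, so that the next starts with errors at most $\frac83s_J+L\alpha=3s_J$. Consequently,
$$\frac1K\sum_t\|g^t-\nabla F(x^t)\|^2\le ds_0^2(4+Y),\qquad Y=\frac{36}{dK}\sum_{t,i}\sum_{j\le J-2}\Big(\frac94\Big)^j\mathbf 1\{\text{mistake at }(t,j,i)\}.$$
Since $\mathbb EY\le2.4\,\delta$, we have $Y\le5$ with probability at least $1-\delta/2$. On both events, the average of $\|g^t-\nabla F(x^t)\|$ is at most $3\sqrt d\,s_0=\epsilon/4$.

Finally, $\langle a,g/\|g\|\rangle\ge\|a\|-2\|g-a\|$ for all vectors $a,g$. Summing the smoothness inequality over the iterations gives
$$\frac1K\sum_t\|\nabla F(x^t)\|\le\frac\Delta{\alpha K}+\frac\epsilon2+\frac{L\alpha}2\le\frac\epsilon3+\frac\epsilon2+\frac\epsilon{36}<\epsilon .\qquad∎$$

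*Proof of Theorem 2.* Choose $A,B\in\mathcal P$ with $H^2(\tau_{\bar s}A,\tau_{-\bar s}B)\le h(\bar s)+\nu$. Since $\mathrm{KL}\le\chi^2$, the family in Lemma 2 satisfies the hypothesis of Lemma 3 for the class $\mathcal P^{2\bar s}$, with $\gamma=2(h(\bar s)+\nu)$. ∎

### D.2 Proofs for smooth classes

For a density in an $M$-smooth class and $M|t|\le1$, Grönwall's inequality and Taylor's formula give
$$e^{-M|t|}\le\frac{P(z+t)}{P(z)}\le e^{M|t|},\qquad|P(z+t)-P(z)-tP'(z)|\le2M^2t^2P(z).\tag{7}$$

*Proof of Theorem 3.* Let $M\rho\le1$. By (7), $|P*\mu-P|\le2M^2\rho^2P$ for every symmetric $\mu$ on $[-\rho,\rho]$. By convexity, each law in $\mathcal P^\rho$ is then within Hellinger distance $\sqrt2M^2\rho^2$ of a law in $\mathcal P$. Hence
$$\sqrt{h_\rho(s)}\ge\sqrt{h(s)}-3M^2\rho^2 .\tag{8}$$

For the lower bound, take $s=\bar s$, and take $A,B,P_v,Q$ as in the proof of Theorem 2. Assumption 3 gives $Ms\le1/4$. Let
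$$\widetilde P_v=\frac{s+v}{2s}A+\frac{s-v}{2s}B\in\mathcal P.$$
Then $|P_v-\widetilde P_v|\le8M^2s^2\widetilde P_v\le16M^2s^2P_v$. Since $\tau_vP_v\le2Q$,
$$\chi^2(\tau_v\widetilde P_v\|Q)\le4\big(h(s)+\nu\big)+2(32M^2s^2)^2 .$$
Lemma 3 now gives (3). Under the additional hypothesis, the term $(M\bar s)^4$ is absorbed by $h(\bar s)$.

For the upper bound, that hypothesis gives $M^2s_j^2\le\sqrt{h(s_j)}/100$. By (8), $h_{4s_j}(s_j)\ge h(s_j)/4$. By (8) and (1),
$$\sqrt{h(s_{j-1})}\le\sqrt{h_{2s_j}(s_{j-1})}+12M^2s_j^2\le\big(\sqrt{2/3}+0.12\big)\sqrt{h(s_j)}\le0.94\sqrt{h(s_j)} .$$
Thus $h(s_j)$ grows geometrically in $j$, and the sum in (2) is at most $C/h(\underline s)$. ∎

*Proof of Theorem 4.* Implicit constants in this proof may depend on $M$, but not on $P$. Write $\|\cdot\|_P$ for the norm of $L^2(P)$. By (7), for $M|v|\le1$,
$$\Phi_P'(0)=-\int\psi P',\qquad|\Phi_P'(0)|\le M\|\psi\|_P,\qquad|\Phi_P(v)-\Phi_P(0)-v\Phi'_P(0)|\le2M^2v^2\|\psi\|_P .\tag{9}$$

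*Step 1: conditions 2 and 3 are equivalent.* Suppose that $\psi$ is unbiased and $2\Phi_P'(0)-\|\psi\|_P^2\ge I>0$ for all $P$. Then $\|\psi\|_P\le2M$ and $\Phi'_P(0)\ge I/2$, so (9) gives condition 2. Conversely, condition 2 forces $\Phi_P(0)=0$ and $\Phi_P'(0)\ge\gamma$. A small positive multiple of $\psi$ then shows that $\mathcal I>0$.

*Step 2: $\liminf_{s\to0}h(s)/s^2\ge\mathcal I/2$.* Take $\psi$ and $I$ as in Step 1. By (4), (7) and (9), for all $A,B\in\mathcal P$,
$$2H^2(\tau_sA,\tau_{-s}B)\ge\Gamma(s\psi;\tau_sA,\tau_{-s}B)\ge Is^2-O(s^3).$$
Let $I$ increase to $\mathcal I$. If $\mathcal I=0$, there is nothing to prove.

*Step 3: $\limsup_{s\to0}h(s)/s^2\le\mathcal I$.* Suppose that $h(s)\ge Is^2$ along a sequence $s\to0$, where $I>0$. Apply Lemma 4 to $\tau_{\pm s}\mathcal P$ with $\gamma=Is^2$ to get $\varphi_s,\theta_s$, and put $g_s=\varphi_s/s$. Take $A=\tau_sP$ and $B=\tau_{-s}P$ in that lemma, subtract the two inequalities and use (7):
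$$I+e^{-Ms}\|g_s\|_P^2\le-2\int g_sP'+4M^2s\|g_s\|_P .\tag{10}$$
In particular, $\|g_s\|_P\le CM$ for all $P$. The same two inequalities give $\mathbb E_{\tau_{-s}P}\,g_s\le\theta_s/s\le\mathbb E_{\tau_sP}\,g_s$. Therefore $\mathbb E_Pg_s=\theta_s/s+O(s)$ for all $P$.

The densities are positive and continuous, so $(g_s)$ is bounded in $L^2$ on compact sets. Pass to a subsequence along which $g_s\to g$ weakly in $L^2_{\rm loc}$ and $\theta_s/s\to\theta$. For each $P$, the sequence is bounded in $L^2(P)$, where compactly supported functions are dense. Hence $g_s\to g$ weakly in $L^2(P)$ for every $P$, and so $\mathbb E_Pg=\theta$.

Since $P'/P$ is bounded and the norm is weakly lower semicontinuous, (10) gives $-2\int gP'-\|g\|_P^2\ge I$. The function $\psi=g-\theta$ is unbiased. It satisfies the same inequality, because $\int P'=0$ and $\|\psi\|_P\le\|g\|_P$. Thus $\mathcal I\ge I$.

*Step 4: conclusion.* In the stated regime, Assumption 3 holds for small $\epsilon$, and $\nu=o(\bar s^2)$. If $\mathcal I>0$, then $\mathcal Is^2/4\le h(s)\le2\mathcal Is^2$ for small $s$, and Theorem 3 gives both bounds. If $\mathcal I=0$, then $h(s)=o(s^2)$, and (3) gives $N_\delta(\mathcal P)\epsilon^4/d\to\infty$. ∎

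## E Computing $h$

*Proof of Corollary 2.* Constants here depend on $p$. We first show that each of the four classes has $h(s)=\Theta((s/\sigma)^a)$ for $s\le c\sigma$. All four are invariant under $z\mapsto-z$.

**Lower bounds on $h$.** Suppose that $\mathbb E\sin(\omega(s+z))\ge b>0$ and $\mathbb E\sin^2(\omega(s+z))\le V$ for every law in the class. Then (4), with $\varphi=(b/V)\sin(\omega\,\cdot)$, gives $2h(s)\ge b^2/V$.

- For $\mathcal S$ and $\omega\sigma\le1/2$, we have $\mathbb E\cos(\omega z)\ge\frac34\cos\frac12-\frac14\ge\frac14$. Take $\omega=1/(2\sigma)$, $b=\sin(\omega s)/4$ and $V=1$.
- For $\mathcal M$, define $\omega$ by $(2\omega\sigma)^p=\omega s/4$. Then $\omega s=\Theta((s/\sigma)^q)$, $\omega\sigma\le1/2$ and $\mathbb E|\omega(s+z)|^p\le\omega s/4$. The inequalities $|\sin t-t|\le2|t|^p$ and $\sin^2t\le|t|^p$ allow $b=\omega s/2$ and $V=\omega s/4$.
- For $\mathcal B$, and hence for $\mathcal E\subseteq\mathcal B$, use the same $\omega$ as for $\mathcal M$. An independent symmetric summand $\xi$ multiplies the mean by $\mathbb E\cos(\omega\xi)\ge1/4$. So we may take $b=\omega s/8$ and $V=1$.

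**Upper bounds on $h$.** In each case we give $A$ and take $B$ to be its reflection. Let $\beta=(8s/\sigma)^q\le1/4$.

- For $\mathcal S$, the law $A=\mathcal N(0,\sigma^2/4)$ gives $H^2\le2s^2/\sigma^2$.
- For $\mathcal M$, let $\tau_sA=(1-\beta)D_0+\beta D_{s/\beta}$. Then $A$ has mean zero and $p$-th moment at most $s^p+(\sigma/8)^p\le\sigma^p$. Here $H^2=\beta$.
- For $\mathcal E$, and hence for $\mathcal B$, let $r=7s/(4\beta)$, and let $\mathrm{Lap}_r$ have density $e^{-|z|/r}/(2r)$. Put $A=\frac12(A_1+A_2)$, where
$$A_1=\tfrac34D_0+\tfrac14\mathrm{Lap}_r,\qquad\tau_sA_2=\tfrac34D_{-s}+\big(\tfrac14-\beta\big)D_0+\beta\,\tau_rU_r .$$
Then $A_1\in\mathcal S(\sigma)$. The law $A_2$ has mean zero and $p$-th moment at most $(2s)^p+\beta(2r)^p\le\sigma^p$. The atoms of $\tau_sA$ are symmetric about zero. Its continuous part has density $\frac18\mathrm{Lap}_r(z)(1+O(\beta))$, uniformly in $z$, because $s/r=4\beta/7$. Hence $H^2(\tau_sA,\tau_{-s}B)=O(\beta^2)$.

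**From $h$ to the complexity.** Each family $\mathcal C(\sigma)$ increases with $\sigma$ and satisfies $\mathcal C(\sigma)^\rho\subseteq\mathcal C(\sigma+\rho)$. Comparing with $\mathcal C(\sigma+Cs)$ gives $h_{4s}(s)\ge c\min\{1,s/\sigma\}^a$ for all $s>0$. The sum in (2) is therefore at most $C(\Sigma/\epsilon)^a+C\log^2d$. The first term dominates, since $a\ge2$ and $\Sigma\ge C\epsilon\log d$.

For the lower bound, apply Theorem 2 to $\mathcal C(\sigma/2)$. The hypotheses ensure that $\bar s\le c\sigma$, that $\mathcal C(\sigma/2)^{2\bar s}\subseteq\mathcal C(\sigma)$, and that $\nu\le(\epsilon/\Sigma)^a$. ∎
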